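\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Qb}{\bar{Q}}
\newcommand{\Gb}{\bar{G}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}

\title{Collaborative inference on the average treatment effect at the sharp outcome regression rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The super-efficient estimator of Benkeser, Cai and van der Laan avoids the propensity score by adapting its weights to a fitted outcome regression. Its limit theorem needs an $n^{-1/4}$ rate for that fit, a second rate for the weights, a Donsker condition, and two conditions linking the error of the fit to treatment. We obtain asymptotic normality, with valid standard errors, from overlap and a rate for the outcome learner alone. The learner is an arbitrary algorithm, and its risk is restricted only at the true regression function, under the observed design and a simulation design. We rerun it on growing samples simulated from its own fits and make the weights balance the successive changes. For binary or homoscedastic outcomes the asymptotic variance never exceeds the nonparametric efficiency bound. Under a further orthogonality condition it is at most the super-efficient variance, and inference remains valid when that condition fails. We also determine the rate that is needed. The rate $o(n^{-1/4}(\log n)^{-1/2})$ suffices for efficient estimation, whereas the rate $O(n^{-1/4}(\log n)^{-1/2})$ does not guarantee that any asymptotically linear estimator exists. For a learner with rate $n^{-\beta}$, $\beta<1/4$, the optimal exponent for the treatment effect is $\beta/(1-2\beta)$.
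\end{abstract}
{\bf Key words:} causal inference, average treatment effect, collaborative estimation, super efficiency, balancing weights, predictive resampling

\section{Introduction}

An observational study of the average treatment effect (ATE) usually involves two regressions: the outcome regression (OR) and the propensity score (PS). The PS is often the more troublesome. It may be hard to learn, and covariates that predict treatment but not outcome inflate the inverse weights without removing any bias. One would therefore like to base inference on a good OR learner and ask as little as possible of the PS.

\citet{BCL} proposed a collaborative estimator with this aim. It replaces the PS by a regression of treatment on the fitted OR. Their Theorem 1 states that the estimator is asymptotically linear, with a variance that can fall below the nonparametric efficiency bound. Besides an $n^{-1/4}$ rate for the OR, the theorem assumes that the error of the fitted OR carries almost no additional information about treatment. An accurate learner need not have this property, and without it the error of the learner can enter the estimator at first order.

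In this work we ask what can be concluded from the accuracy of the learner alone. We adapt the weights to the fits that the learner might produce if it had more data, which we describe by simulation. The resulting estimator is asymptotically normal for every PS bounded away from zero. It needs no function class, no Donsker condition, no rate for any treatment regression, and no restriction on the direction of the learner's error. An assumption of the last kind is used only to show that the variance is super-efficient, so its failure no longer threatens the validity of the confidence interval.

We then identify the accuracy that is required. It is $o(n^{-1/4}(\log n)^{-1/2})$, and the logarithm cannot be removed by any estimator. The lower bounds hold at fixed data distributions, which is the setting of \citet{BCL}, so they also apply to irregular estimators. Our results are statistical: the weights solve a convex program, but we do not have a fast way to evaluate its constraint.

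\section{Background}
\subsection{Parameter of interest}

The data are independent copies of $O=(W,A,Y)\sim P_0$, with covariates $W\in\mathbb R^d$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Let $Q_{0,W}$ be the law of $W$, and put
\begin{gather*}
\Qb_0(w)=\E(Y\mid A=1,W=w),\qquad \Gb_0(w)=\pr(A=1\mid W=w),\\
v_0(w)=\var(Y\mid A=1,W=w).
\end{gather*}
We fix versions of these functions and assume $\Gb_0>0$. We write $Ph=\int h\,dP$ and $\|h\|_P^2=Ph^2$, and $P_n$ denotes an empirical distribution. Like \citet{BCL}, we study the treatment-specific mean $\psi_0=P_0\Qb_0$. Under the usual causal assumptions, the ATE is the difference between $\psi_0$ and its analogue for $A=0$.

\subsection{The super-efficient estimator}

For a weight function $\alpha$, define
\[
D_\alpha(O)=A\,\alpha(W)\{Y-\Qb_0(W)\}+\Qb_0(W)-\psi_0 .
\]
The choice $\alpha=1/\Gb_0$ gives the efficient influence function, with variance $\sigma_0^2$. The adaptive PS is $\Gb_0(W\mid\Qb_0)=\pr\{A=1\mid \Qb_0(W)\}$. Put
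\[
\alpha^\#=1/\Gb_0(\cdot\mid\Qb_0),\qquad \tau_0^2=P_0D_{\alpha^\#}^2 .
\]
By Jensen's inequality, $\tau_0^2\le\sigma_0^2$ when $v_0$ is a function of $\Qb_0$. Otherwise the order can be reversed \citep[Example 3.10]{CH}.

Theorem 1 of \citet{BCL} says that their estimator $\psi_n^\#$ satisfies
\begin{equation}\label{source}
\psi_n^\#-\psi_0=P_nD_{\alpha^\#}+\op(n^{-1/2}).
\end{equation}
Its conditions, numbered as in their Appendix F, are: (i) an estimating equation; (ii) an $\op(n^{-1/4})$ rate for the fitted OR $\Qb_n$; (iii) the same rate for the fitted adaptive PS; (iv) convergence and a Donsker condition for the estimated influence function; (v) a bound on the derivative in $v$ of $\pr\{A=1\mid\Qb_n(W)=u,\Qb_0(W)=v\}$; and (vi) negligibility of a remainder created by targeting.

\subsection{Large-sample theory and later developments}

For any fit $f$ and weights $\gamma_1,\dots,\gamma_n$,
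\begin{multline}\label{decomp}
P_n[f+A\gamma(Y-f)]-\psi_0\\
=(P_n-P_0)\Qb_0+P_n[A\gamma(Y-\Qb_0)]+P_n[(1-A\gamma)(f-\Qb_0)].
\end{multline}
The difficulty is the last term. If one is given only a fitted function and a bound on its error, and the PS cannot be learned, then this term cannot be made of second order in the minimax sense \citep{BKW,JS}. Three ways around the difficulty have been studied.

The first keeps an assumption that plays the role of (v). This is the approach of adaptive debiased machine learning \citep{ADML}, and of recent work on doubly robust inference \citep{Bonvini,Calib}. The second centers the estimator at a parameter that depends on the learned representation, and treats the distance from that parameter to $\psi_0$ separately \citep{CH,Waag}.

The third balances a function class supplied by the analyst. \citet{HW} obtain efficiency for convex Donsker classes. The closest results to ours are those of \citet{GYCF} and \citet{Gu}. For a general class, the former obtain the error $n^{-1/2}+\delta_{\rm a}+\delta_{\rm s}^2$, where $\delta_{\rm a}$ is the approximation error of the class and $\delta_{\rm s}$ is its local Rademacher critical radius. The latter improves the term $\delta_{\rm a}$ when the PS can also be approximated. Without a rate for the PS, these bounds give root-$n$ inference if one has an explicit class with $\delta_{\rm a}=o(n^{-1/2})$ and $\delta_{\rm s}=o(n^{-1/4})$.

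We assume a bound on the risk of an algorithm at one regression function. The algorithm may behave arbitrarily at every other one, and its outputs may range over an arbitrarily large set. Theorem \ref{thm3} shows that this is a harder problem, in which a remainder equal to the squared rate is in general unattainable.

\section{Methods}\label{methods}

A \emph{learner} is a measurable, possibly randomized, rule that maps a finite sample of pairs $(W,Y)$ to a function of $W$. We assume that $\Qb_0$ and all fitted functions take values in an interval $\mathcal I\subset[0,1]$.

We split the data into a pilot sample of size $m\sim n/\log n$ and a main sample $O_1,\dots,O_n$, to which $P_n$ now refers. Since $m=o(n)$, the split costs nothing at first order. The main sample is divided into $B$ blocks of size $\ell=n/B$, after discarding fewer than $B$ observations if necessary. Block $b$ has empirical distribution $P_{n,b}$.

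To simulate outcomes we choose working distributions $\{\Pi_q:q\in\mathcal I\}$ with
\begin{equation}\label{kl}
\KL(\Pi_q\,\|\,\Pi_{q'})\le c_\Pi(q-q')^2 .
\end{equation}
Examples are $N(q,1)$, and Bernoulli$(q)$ when $\mathcal I$ is a compact subinterval of $(0,1)$. The real outcomes need not follow these distributions. To simulate covariates for block $b$ we use a distribution $\mu_b$, chosen in one of two ways.
\begin{itemize}
\item \emph{Reference design}: $\mu_b=\mu$ is a fixed known distribution, and we assume $\Lambda^{-1}\le dQ_{0,W}/d\mu\le\Lambda$ for some unknown finite $\Lambda$.
\item \emph{Empirical design}: $\mu_b$ is the empirical distribution of the covariates in block $b$. Nothing is assumed about $Q_{0,W}$.
\end{itemize}
Put $\|h\|_b^2=\mu_bh^2+P_{n,b}h^2$. Let $N_j=2^jm$, let $J$ be the first index with $N_J\ge n^2$, and let $t=n^{-1/2}(\log n)^{-2}$. Given $K\ge1$ and $r\in(0,\infty]$, the estimator is defined by the following steps.

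\begin{enumerate}
\item {\it Estimate the OR}: apply the learner to the treated pilot observations to obtain $\Qb_m$. From the pilot sample, also choose initial weights $\alpha_m(w)$ and a working variance $\omega_m(w)\ge0$.

\item {\it Define the refits}: set $f_0=\Qb_m$. For $j=1,\dots,J$, let $f_j$ be the learner's fit to $N_j$ new independent pairs with $W\sim\mu_b$ and $Y\mid W\sim\Pi_{f_{j-1}(W)}$. Write $\E_b^*$ for expectation over this simulation, with the data held fixed.

\item {\it Measure imbalance}: for $\Delta_j=f_j-f_{j-1}$ and weights $\gamma$ on block $b$, let
\[
Z_j(\gamma)=\frac{\ell^{1/2}\,\big(|P_{n,b}[(1-A\gamma)\Delta_j]|-t\big)_+}{\|\Delta_j\|_b},
\]
with $0/0=0$. Set $Z_j(\gamma)=0$ instead if $f_{j-1}$ or $f_j$ is farther than $r$ from $f_0$ in $L^2(\mu_b)$.

\item {\it Choose the weights}: on block $b$, let $\hat\gamma$ minimize $P_{n,b}[A\omega_m(\gamma-\alpha_m)^2]$ over
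\[
\Gamma_b=\Big\{\gamma\in[0,K]^\ell:\ \max_{1\le j\le J}\E_b^*\exp\{Z_j(\gamma)^2/K^2\}\le n\Big\}.
\]
This set is compact and convex. Take the minimizer of least Euclidean norm, and take $\hat\gamma=0$ if the set is empty.

\item {\it Compute the estimate and its variance}:
\begin{align*}
\hat\psi_n&=P_n[\Qb_m+A\hat\gamma(Y-\Qb_m)],\\
\hat\sigma_n^2&=P_n(\Qb_m-P_n\Qb_m)^2+P_n[A\hat\gamma^2(Y-\Qb_m)^2].
\end{align*}
\end{enumerate}

If $\alpha_m$ is the inverse of a fitted adaptive PS, $\omega_m=1$, and the constraints are omitted, this is a sample-split form of the collaborative one-step estimator of \citet{BCL}.

The simulated refits do not converge to $\Qb_0$. Refits to outcomes generated from $\Qb_0$ would converge, and their increments would add up to the error $\Qb_0-\Qb_m$ in (\ref{decomp}). The risk of the learner bounds the divergence between the laws of these two sequences. An exponential moment bound under the law we can simulate therefore controls the imbalance under the law we cannot.

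Several ingredients come from earlier work. Minimum-variance balancing weights are used by \citet{Zubi} and \citet{GYCF}, and \citet{Gu} projects initial weights onto a balance constraint. Repeated simulation from fitted models underlies bootstrap chains \citep{Kolt} and predictive resampling \citep{FHW}. The proof combines chaining with a change of measure, as in \citet{AB}, and uses the link between cumulative risk and information familiar from \citet{YB}. A different PAC-Bayesian treatment of balancing appears in \emph{How balanced should causal covariates be?} (arXiv:2503.03860).

\subsection{Asymptotic normality and super-efficiency}

We say that the learner has \emph{rate $\rho_N$ at $P_0$} if the following two conditions hold.
\begin{enumerate}
\item[(R1)] $\|\Qb_m-\Qb_0\|_{P_0}=\Op(\rho_m)$.
\item[(R2)] For all large $N$, the fit $f$ to $N$ independent pairs with $W\sim\mu$ and $Y\mid W\sim\Pi_{\Qb_0(W)}$ satisfies $\E\|f-\Qb_0\|_\mu^2\le\rho_N^2$. With the reference design this is required for that one $\mu$. With the empirical design it is required for every finitely supported $\mu$.
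\end{enumerate}
The analyst does not need to know $\rho_N$. A bounded function $\alpha\ge0$ is \emph{admissible} if $\alpha=1/\Gb_0$, or if the reference design is used and, for some finite $C_\alpha$,
\begin{equation}\label{orth}
\big|P_0[(1-\Gb_0\alpha)(f-\Qb_0)]\big|\le C_\alpha\|f-\Qb_0\|_{P_0}^2
\quad\text{for every possible output $f$ of the learner.}
\end{equation}
In particular, an admissible function exists whenever $\Gb_0$ is bounded away from zero.

\begin{theorem}\label{thm1}
Take $K=\log n$, $B=\lfloor(\log n)^3\rfloor$ and $r=n^{-1/4}(\log n)^{-2}$. Suppose that the learner has rate $\rho_N=O(N^{-\beta})$ at $P_0$ for some $\beta>1/4$, and that an admissible function exists.
\begin{enumerate}
\item[(a)] If $\var\{\Qb_0(W)\}>0$, then for any choice of $\alpha_m$ and $\omega_m$,
\[
n^{1/2}(\hat\psi_n-\psi_0)/\hat\sigma_n\ \rightsquigarrow\ N(0,1).
\]
\item[(b)] If $\omega_m=1$ and $\|\alpha_m-\alpha\|_{P_0}=\op(1)$ for an admissible $\alpha$, then
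\[
\hat\psi_n-\psi_0=P_nD_\alpha+\op(n^{-1/2}),\qquad \hat\sigma_n^2=P_0D_\alpha^2+\op(1).
\]
\item[(c)] If $\alpha_m=0$ and $\|\omega_m-cv_0\|_{P_0}=\op((\log n)^{-2})$ for a constant $c>0$, then
\[
\hat\sigma_n^2\le P_0D_\alpha^2+\op(1)\quad\text{for every admissible }\alpha .
\]
\end{enumerate}
\end{theorem}

Suppose that $\Gb_0$ is bounded away from zero. Part (a) then gives valid Wald intervals with no counterpart of conditions (iii)--(vi). Part (b) with $\alpha=\alpha^\#$ gives the super-efficient expansion (\ref{source}). For this, the rate (iii) is reduced to consistency of the weights, the Donsker condition and (vi) are dropped, and (\ref{orth}) takes the place of (v). Appendix A compares (\ref{orth}) with (v). If (\ref{orth}) fails, the same estimator still satisfies (a).

The condition on $\omega_m$ in (c) holds with $\omega_m=1$ when $v_0$ is a positive constant, and with $\omega_m=\Qb_m(1-\Qb_m)$ when $Y$ is binary. In these cases one estimator, which fits no treatment regression, always has variance at most $\sigma_0^2$ and has variance at most $\tau_0^2$ whenever $\alpha^\#$ is admissible. When $\alpha^\#$ is admissible, the theorem does not need $\Gb_0$ to be bounded away from zero, and $\sigma_0^2$ may be infinite.

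\subsection{Slower learners}

With a known overlap bound, a simpler tuning reaches the boundary of what is possible.

\begin{theorem}\label{thm2}
Suppose $\Gb_0\ge\delta>0$. Take $K=1/\delta$, $B=1$, $r=\infty$, $\omega_m=1$ and $\alpha_m=1/\max(\delta,\Gb_m)$, where $\Gb_m$ is a pilot estimate with $\|\Gb_m-\Gb_0\|_{P_0}=\op(1)$. Let the learner have rate $\rho_N$ at $P_0$.
\begin{enumerate}
\item[(a)] If $\rho_N=o(N^{-1/4}(\log N)^{-1/2})$, then $\hat\psi_n-\psi_0=P_nD_{1/\Gb_0}+\op(n^{-1/2})$ and $\hat\sigma_n^2=\sigma_0^2+\op(1)$.
\item[(b)] If $\rho_N=O(N^{-1/4}(\log N)^{-\nu/2})$ with $0<\nu\le1$, then $\hat\psi_n-\psi_0=\Op(n^{-1/2}(\log n)^{1-\nu})$.
\item[(c)] If $\rho_N=O(N^{-\beta})$ with $0<\beta<1/4$, then $\hat\psi_n-\psi_0=\Op(n^{-\beta/(1-2\beta)})$.
\end{enumerate}
\end{theorem}

The requirement on $\Gb_m$ does not restrict $P_0$, because nearest-neighbor regression with suitable tuning and tie-breaking is $L^2$-consistent under every distribution of $(W,A)$ \citep{Stone}.

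\medskip
\noindent\textbf{Remark.} Expansions and error bounds for the ATE follow by applying the procedure to each arm and subtracting.

\medskip
\noindent\textbf{Remark.} One can also retain (\ref{source}) wherever it holds for $\psi_n^\#$, without assuming (\ref{orth}). In the setting of Theorem \ref{thm2}(a), let $c_n\to\infty$ and project $\psi_n^\#$ onto the interval $\hat\psi_n\pm c_nn^{-1/2}$. If (\ref{source}) holds, the projection equals $\psi_n^\#$ with probability tending to one. Whether or not it holds, the error is $\Op(c_nn^{-1/2})$.

\section{Lower bounds}

Call a model \emph{simple} if, under each of its distributions, $W$ is uniform on $[0,1]$, $Y$ is binary, and $\Qb_0$ and $\Gb_0$ take values in $[1/4,3/4]$. We use Bernoulli working distributions and the uniform reference design. In this section $n$ is the total sample size, and an estimator may use knowledge of both the model and the learner.

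\begin{theorem}\label{thm3}
In each of the following cases there are a simple model and a learner with the stated properties.
\begin{enumerate}
\item[(a)] Let $0<\nu\le1$. The learner has rate $O(N^{-1/4}(\log N)^{-\nu/2})$ throughout the model, under both designs. No estimator $T_n$ satisfies
\[
T_n-\psi_0=P_n\phi_{P_0}+\op\big(n^{-1/2}(\log n)^{1-\nu}\big)
\]
at every $P_0$ in the model, for any choice of mean-zero functions $\phi_{P_0}\in L^2(P_0)$.
\item[(b)] Let $0<\beta<1/4$. The learner has rate $O(N^{-\beta})$ throughout the model, under both designs. No estimator has error $\op(n^{-\beta/(1-2\beta)}(\log n)^{-2})$ at every $P_0$ in the model.
\item[(c)] Let $1/4<\beta<1/2$. Applied to the treated observations, the learner satisfies $\|\Qb_n-\Qb_0\|_{P_0}=\op(n^{-\beta})$ throughout the model. No estimator is root-$n$ consistent at every $P_0$ in the model.
\end{enumerate}
\end{theorem}

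Part (a) with $\nu=1$ shows that $o$ cannot be replaced by $O$ in Theorem \ref{thm2}(a), whatever the estimator and its influence function. With $\nu<1$ it matches Theorem \ref{thm2}(b). In that case the learner is faster than $N^{-1/4}$ under every design, and yet root-$n$ consistency is impossible. Part (b) shows that the exponent in Theorem \ref{thm2}(c) is optimal. Part (c) shows that (R2) cannot be deleted: a learner may be accurate on the observed data only because it reads the OR from the distribution of the treated covariates.

\section{Discussion}

The theorem of \citet{BCL} derives normality and a reduced variance from the same assumptions. Our results separate the two conclusions. Under overlap, normality follows from the risk of the outcome learner, and the critical rate is $N^{-1/4}(\log N)^{-1/2}$. A variance below the efficiency bound needs more. This is unavoidable, since an estimator can beat the information bound of a smooth parametric submodel only on a Lebesgue null set \citep[Theorem 8.9]{Vaart}.

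Our hypotheses are not a subset of (i)--(vi). Condition (R2) concerns the simulation design, and our rate is slightly faster than that in (ii). Theorem \ref{thm3} shows that neither difference can simply be removed once the other conditions are gone.

The main limitation is computational. The expectation defining $\Gamma_b$ can be dominated by rare refits, so direct Monte Carlo evaluation may need exponentially many runs of the learner. We make no claim about finite-sample performance. It would be useful to find learners for which the constraint can be evaluated efficiently, and to extend the construction to longitudinal treatments.

\appendix
\section*{Appendix A. Details for Theorems \ref{thm1} and \ref{thm2}}

\subsection*{Two lemmas}

Fix the data and a block $b$. Besides the simulation in Step 2, consider an \emph{ideal} simulation, with expectation $\E_b^\circ$. It also starts at $f_0=\Qb_m$, but at every step its outcomes are drawn from $\Pi_{\Qb_0(W)}$. Define
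\[
e_{b,j}^2=\E_b^\circ\|f_j-\Qb_0\|_b^2,\qquad S_{b,k}=\sum_{j=0}^kN_j^{1/2}e_{b,j}^2 .
\]
The first lemma shows that all feasible weights balance the true error. It holds for every realization of the data.

\begin{lemma}\label{bias}
Let $1\le k\le J$ and suppose $S_{b,k}\le r^2m^{1/2}/8$. There is a constant $C$, depending only on $c_\Pi$, such that every $\gamma\in\Gamma_b$ satisfies
\[
\big|P_{n,b}[(1-A\gamma)(\Qb_m-\Qb_0)]\big|
\le C\Big\{\frac{K}{\ell^{1/2}}\Big(S_{b,k}+\frac{\log n}{m^{1/2}}\Big)+Ke_{b,k}+Jt\Big\}.
\]
\end{lemma}

\begin{proof}
We omit the index $b$ from $e_{b,j}$, $S_{b,k}$ and the expectations. Consider the samples and random seeds of the first $j$ steps. Let $H_j$ be the Kullback--Leibler divergence of their ideal law from their law in Step 2. The chain rule and (\ref{kl}) give
\[
H_j=\sum_{i=1}^jN_i\,\E^\circ\!\int\KL(\Pi_{\Qb_0(w)}\,\|\,\Pi_{f_{i-1}(w)})\,d\mu_b(w)
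\le c_\Pi\sum_{i=1}^jN_ie_{i-1}^2 .
\]
The Donsker--Varadhan inequality states that $\E_QX\le\KL(Q\|P)+\log\E_Pe^X$ for bounded $X$. Since $0\le Z_j(\gamma)\le K\ell^{1/2}$ and $\gamma\in\Gamma_b$, it yields
\begin{equation}\label{dv}
\E^\circ Z_j(\gamma)^2/K^2\le H_j+\log n .
\end{equation}

Let $\mathcal E$ be the event that $\|f_j-\Qb_0\|_b\le r/2$ for all $0\le j\le k$. By hypothesis $\sum_{j\le k}e_j^2\le r^2/8$, so Markov's inequality gives $\mathcal E$ ideal probability at least $1/2$. On $\mathcal E$, each of $f_0,\dots,f_k$ is within $r$ of $f_0$ in $L^2(\mu_b)$. Now $\Qb_0-f_0=\sum_{j=1}^k\Delta_j+(\Qb_0-f_k)$ and $|1-A\gamma|\le K$. Thus, on $\mathcal E$,
\[
\big|P_{n,b}[(1-A\gamma)(f_0-\Qb_0)]\big|
\le \ell^{-1/2}\sum_{j=1}^kZ_j(\gamma)\|\Delta_j\|_b+kt+K\|f_k-\Qb_0\|_b .
\]
The left side does not depend on the simulation, and the right side is nonnegative. The left side is therefore at most twice the ideal expectation of the right side.

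By the arithmetic--geometric mean inequality and (\ref{dv}),
\[
\sum_{j=1}^k\E^\circ Z_j(\gamma)\|\Delta_j\|_b
\le\frac K2\sum_{j=1}^k\Big\{\frac{H_j+\log n}{N_j^{1/2}}+2N_j^{1/2}(e_j^2+e_{j-1}^2)\Big\}.
\]
Because $N_j=2^jm$,
\[
\sum_{j=1}^k\frac{H_j}{N_j^{1/2}}\le c_\Pi\sum_{i=1}^kN_ie_{i-1}^2\sum_{j\ge i}N_j^{-1/2}\le5c_\Pi S_k .
\]
Also $\sum_{j\ge1}N_j^{-1/2}\le3m^{-1/2}$ and $2\sum_{j=1}^kN_j^{1/2}(e_j^2+e_{j-1}^2)\le5S_k$. Together with $\E^\circ\|f_k-\Qb_0\|_b\le e_k$, these bounds prove the lemma.
\end{proof}

The second lemma shows that admissible weights are feasible.

\begin{lemma}\label{feasible}
Let $\alpha$ be admissible in the setting of Theorem \ref{thm1}, or let $\alpha=1/\Gb_0$ in the setting of Theorem \ref{thm2}. With probability tending to one, the weights $\alpha(W_i)$ on block $b$ belong to $\Gamma_b$ for every $b$.
\end{lemma}

\begin{proof}
For large $n$ we have $0\le\alpha\le K$. We show that, on a pilot event of probability tending to one,
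\begin{equation}\label{mgf}
\E\big[\E_b^*\exp\{Z_j(\alpha)^2/K^2\}\mid\text{pilot}\big]\le\sqrt2\quad\text{for all }b,j .
\end{equation}
On that event, Markov's inequality bounds the probability of any violated constraint by $\sqrt2JB/n$, which tends to zero.

First let $\alpha=1/\Gb_0$. Condition on the pilot, the covariates and the simulation. The simulation does not use the treatments in the main sample. Hence the variables $\xi_i=1-A_i/\Gb_0(W_i)$ are independent and centered, and each lies in an interval of length at most $K$. With sums over the block, put
\[
T=\sum_i\xi_i\Delta_j(W_i)\Big/\Big\{\sum_i\Delta_j(W_i)^2\Big\}^{1/2}.
\]
Then $Z_j(\alpha)\le|T|$, and Hoeffding's lemma gives $\E e^{\lambda T}\le e^{\lambda^2K^2/8}$. If $\eta$ is an independent standard normal variable, then
\[
\E e^{T^2/K^2}=\E e^{\sqrt2\eta T/K}\le\E e^{\eta^2/4}=\sqrt2 .
\]
This proves (\ref{mgf}) in the first case.

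Next suppose that (\ref{orth}) holds and the reference design is used. By (R1), $\|f_0-\Qb_0\|_\mu\le r$ with probability tending to one. Condition on such a pilot and on the simulation. The variables $X_i=\{1-A_i\alpha(W_i)\}\Delta_j(W_i)$ in the block are then independent and identically distributed. We may assume that $\E X_1^2>0$ and that $f_{j-1},f_j$ are within $r$ of $f_0$, since otherwise $Z_j(\alpha)=0$ almost surely. Applying (\ref{orth}) to both fits gives
\[
|\E X_1|\le8C_\alpha\Lambda r^2\le t
\]
for large $n$. Put $U=\sum_i(X_i-\E X_i)$, $V=\sum_iX_i^2+\ell\E X_1^2$, $y=\E V$ and $\bar\alpha=\max(1,\sup\alpha)$. Since $V+y\le3\Lambda\bar\alpha^2\ell\|\Delta_j\|_b^2$,
\begin{equation}\label{zu}
Z_j(\alpha)^2\le\frac{U^2}{\ell\|\Delta_j\|_b^2}\le3\Lambda\bar\alpha^2\frac{U^2}{V+y}.
\end{equation}
We bound the right side by the method of mixtures \citep{PKL}. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$ and implies $\E\exp(\lambda U-\lambda^2V/2)\le1$. Integrating over $\lambda\sim N(0,1/y)$ gives
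\[
\E\Big[\Big(\frac{y}{V+y}\Big)^{1/2}\exp\frac{U^2}{2(V+y)}\Big]\le1 .
\]
The Cauchy--Schwarz and Jensen inequalities then give
\[
\E\exp\frac{U^2}{4(V+y)}\le\Big\{\E\Big(\frac{V+y}{y}\Big)^{1/2}\Big\}^{1/2}\le2^{1/4}.
\]
Since $K^2\ge12\Lambda\bar\alpha^2$ for large $n$, (\ref{zu}) yields (\ref{mgf}).
\end{proof}

\subsection*{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}
\emph{The remainder.} By (\ref{decomp}),
\begin{equation}\label{uer}
n^{1/2}(\hat\psi_n-\psi_0)=U_n+E_n+n^{1/2}R_n,
\end{equation}
where
\begin{gather*}
U_n=n^{1/2}(P_n-P_0)\Qb_0,\qquad E_n=n^{1/2}P_n[A\hat\gamma(Y-\Qb_0)],\\
R_n=P_n[(1-A\hat\gamma)(\Qb_m-\Qb_0)].
\end{gather*}
Let $\epsilon_k=\sum_{j=0}^kN_j^{1/2}\rho_{N_j}^2$. Under either design, (R2) gives $\E e_{b,j}^2\le C\rho_{N_j}^2$ for $j\ge1$. Also $\E(e_{b,0}^2\mid\text{pilot})\le C\|\Qb_m-\Qb_0\|_{P_0}^2$. By (R1) and Markov's inequality, for any deterministic sequence $k=k_n\in\{1,\dots,J\}$,
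\[
B^{-1}\sum_bS_{b,k}=\Op(\epsilon_k),\qquad B^{-1}\sum_be_{b,k}=\Op(\rho_{N_k}).
\]
In Theorem \ref{thm1}, $\epsilon_J=O(m^{1/2-2\beta})$ decays polynomially, so $\max_bS_{b,J}=\Op(B\epsilon_J)=\op(r^2m^{1/2})$. In Theorem \ref{thm2}, $r=\infty$. In both cases, with probability tending to one, Lemma \ref{bias} applies to every block, and by Lemma \ref{feasible} every $\Gamma_b$ is nonempty. We have $J=O(\log n)$ and $Jt=o(n^{-1/2})$, and $K$ and $B$ grow at most as powers of $\log n$. Averaging Lemma \ref{bias} over the blocks gives
\begin{equation}\label{rem}
R_n=\Op\big\{K(B/n)^{1/2}\epsilon_k+K\rho_{N_k}\big\}+\op(n^{-1/2}).
\end{equation}
Since $N_J\ge n^2$, we have $\rho_{N_J}^2\le\epsilon_J/n$. Taking $k=J$ shows that $R_n=\op(n^{-1/2})$ whenever $K^2B\epsilon_J\to0$. This holds in Theorem \ref{thm1}. It also holds in Theorem \ref{thm2}(a), where $\epsilon_J=(J+1)\,o(1/\log m)=o(1)$.

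\emph{Theorem \ref{thm2}(b) and (c).} Let $\mathcal G$ be generated by the pilot and by $(W_i,A_i)_{i\le n}$. The weights are $\mathcal G$-measurable. Given $\mathcal G$, the variable $E_n$ is a sum of independent centered terms, with variance
\[
V_n=P_n[A\hat\gamma^2v_0]\le K^2 .
\]
Thus $U_n+E_n=\Op(1)$ for fixed $K$. For (b), use (\ref{rem}) with $k=J$, noting that $\epsilon_J=O((\log n)^{1-\nu})$ and $\rho_{N_J}=O(n^{-1/2})$. For (c), choose $k\le J$ with $N_k\asymp n^{1/(1-2\beta)}$. Then $\epsilon_k=O(N_k^{1/2-2\beta})$, and both terms in braces in (\ref{rem}) are $O(n^{-\beta/(1-2\beta)})$.

\emph{The variance estimate.} From now on we are in the setting of Theorem \ref{thm1} or Theorem \ref{thm2}(a). Let $s_0^2=\var\{\Qb_0(W)\}$. Replacing $\Qb_m$ by $\Qb_0$ changes $\hat\sigma_n^2$ by $\Op(K^2\rho_m)=\op(1)$. Given $\mathcal G$, the variable $P_n[A\hat\gamma^2(Y-\Qb_0)^2]$ has mean $V_n$ and variance at most $K^4/n$. Therefore
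\begin{equation}\label{varest}
\hat\sigma_n^2=s_0^2+V_n+\op(1).
\end{equation}
Note also that $P_0D_\alpha^2=s_0^2+P_0[A\alpha^2v_0]$.

\emph{Theorem \ref{thm1}(a).} Put $\bar V_n=\E(V_n\mid\text{pilot})$ and $\Sigma_n^2=s_0^2+\bar V_n$. Given the pilot, $V_n$ is an average of $B$ independent and identically distributed variables in $[0,K^2]$. Hence
\begin{equation}\label{stable}
\E\Big[\frac{(V_n-\bar V_n)^2}{\Sigma_n^4}\,\Big|\,\text{pilot}\Big]\le\frac{K^2\bar V_n}{B\Sigma_n^4}\le\frac{K^2}{Bs_0^2}\longrightarrow0 .
\end{equation}
The summands of $E_n$ are bounded by $Kn^{-1/2}$, and $\Sigma_n\ge s_0$. For fixed real $\lambda$, expanding their characteristic functions and using (\ref{stable}) gives
\begin{align*}
\E(e^{\mathrm i\lambda E_n/\Sigma_n}\mid\mathcal G)
&=e^{-\lambda^2V_n/(2\Sigma_n^2)}+O(K^3n^{-1/2}+K^4n^{-1})\\
&=e^{-\lambda^2\bar V_n/(2\Sigma_n^2)}+\op(1).
\end{align*}
The variable $U_n$ is $\mathcal G$-measurable and independent of the pilot. The same expansion gives $\E(e^{\mathrm i\lambda U_n/\Sigma_n}\mid\text{pilot})=e^{-\lambda^2s_0^2/(2\Sigma_n^2)}+o(1)$. Condition first on $\mathcal G$ and then on the pilot. Bounded convergence yields
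\[
\E e^{\mathrm i\lambda(U_n+E_n)/\Sigma_n}\longrightarrow e^{-\lambda^2/2}.
\]
By (\ref{varest}) and (\ref{stable}), $\hat\sigma_n/\Sigma_n\to1$ in probability. The claim follows from (\ref{uer}).

\emph{Theorem \ref{thm1}(b) and Theorem \ref{thm2}(a).} In the latter case take $\alpha=1/\Gb_0$, so that $|\alpha_m-\alpha|\le\delta^{-2}|\Gb_m-\Gb_0|$. On the event of Lemma \ref{feasible}, the definition of $\hat\gamma$ gives $P_n[A(\hat\gamma-\alpha_m)^2]\le P_n[A(\alpha-\alpha_m)^2]$. Consequently
\[
P_n[A(\hat\gamma-\alpha)^2]\le4P_n(\alpha_m-\alpha)^2=\op(1).
\]
Given $\mathcal G$, the difference $E_n-n^{1/2}P_n[A\alpha(Y-\Qb_0)]$ is centered, with variance at most the left side. It is therefore $\op(1)$, and (\ref{uer}) gives the expansion. The same bound gives $V_n=P_0[A\alpha^2v_0]+\op(1)$, and (\ref{varest}) gives the limit of $\hat\sigma_n^2$.

\emph{Theorem \ref{thm1}(c).} On the event of Lemma \ref{feasible}, $P_n[A\omega_m\hat\gamma^2]\le P_n[A\omega_m\alpha^2]$. Thus
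\[
V_n\le P_n[A\alpha^2v_0]+2c^{-1}K^2P_n|\omega_m-cv_0|=P_0[A\alpha^2v_0]+\op(1),
\]
and (\ref{varest}) completes the proof.
\end{proof}

\subsection*{Discussion of the conditions}

Condition (\ref{orth}) for $\alpha^\#$ follows from a Lipschitz condition similar to (v). Suppose that $g=\Gb_0(\cdot\mid\Qb_0)\ge\delta$. Suppose also that, for every possible fit $f$, the function
\[
h_f(u,v)=\pr\{A=1\mid f(W)=u,\Qb_0(W)=v\}
\]
has a version on $[0,1]^2$ that is $L$-Lipschitz in $u$. We use the projection argument of Lemma 1 of \citet{BCL}. Since $g$ is the projection of $h_f(f,\Qb_0)$ onto the functions of $\Qb_0$,
\[
\|g-h_f(f,\Qb_0)\|_{P_0}\le\|h_f(\Qb_0,\Qb_0)-h_f(f,\Qb_0)\|_{P_0}\le L\|f-\Qb_0\|_{P_0}.
\]
The left side of (\ref{orth}) equals $|P_0[\{g-h_f(f,\Qb_0)\}(f-\Qb_0)/g]|$, so (\ref{orth}) holds with $C_\alpha=L/\delta$. Condition (v) concerns the other coordinate of $h_f$, and we do not claim that it implies (\ref{orth}).

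For a direct example, keep $g\ge\delta$, and let the learner select one of finitely many scores $s_1(W),\dots,s_p(W)$ and fit an arbitrary function of it. Suppose that $\Qb_0$ is a one-to-one function of one score and is not a function of any of the others. Fits based on the correct score make the left side of (\ref{orth}) zero. The remaining fits lie in finitely many closed subspaces of $L^2(P_0)$ that exclude $\Qb_0$, so their distance from $\Qb_0$ is bounded below. Hence (\ref{orth}) holds for $\alpha^\#$, without any smoothness of the PS or the adaptive PS.

\section*{Appendix B. Details for Theorem \ref{thm3}}

\subsection*{A family of distributions}

We use mixtures in which the OR and the PS share a hidden direction, as in \citet{Robins} and \citet{CG}. Here directions are hidden at many scales at once. Their contributions to $\psi_0$ add up, which produces the logarithm.

Partition the positive integers, called levels, into consecutive finite intervals $I_i$. Let $n_i\to\infty$ be sample sizes, and let $a_j,g_j>0$ satisfy $\sum_ja_j\le1/8$ and $\sum_jg_j\le1/4$. Put
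\[
d_i=\sum_{j\in I_i}a_jg_j,\qquad
M_j=\big\lceil\exp\{j+200n_i(a_j^2+g_j^2)\}\big\rceil\quad(j\in I_i).
\]
Relabel the binary digits of the uniform variable $W$ as independent signs $W_{j,k}$, where $j\ge1$ and $1\le k\le M_j$. A parameter $\theta$ consists of an index $k_j\le M_j$ for each level and a sign $\zeta_i$ for each interval. With $x_j=W_{j,k_j}$, let $P_\theta$ have
\begin{equation}\label{family}
\Gb_\theta=\frac12\prod_j(1+g_jx_j),\qquad
\Qb_\theta=\frac12+\sum_i\zeta_i\sum_{j\in I_i}a_j(x_j-g_j).
\end{equation}
The outcome is Bernoulli$(\Qb_\theta)$ if $A=1$ and is zero if $A=0$. Both functions lie in $[1/4,3/4]$, and this remains true if any levels are deleted from (\ref{family}). The target is $\psi_\theta=1/2-\sum_i\zeta_id_i$.

\begin{lemma}\label{lower}
Suppose $c_0=\inf_in_i^{1/2}d_i>0$. There is no estimator $T_n$ such that, for every $\theta$, some mean-zero $\phi_\theta\in L^2(P_\theta)$ satisfies $T_{n_i}-\psi_\theta-P_{n_i}\phi_\theta=\op(d_i)$ under $P_\theta$.
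\end{lemma}

\begin{proof}
Give the coordinates of $\theta$ independent uniform priors. We first show that $n_i$ observations reveal almost nothing about $\zeta_i$.

Fix $\zeta_i$ and all parameters belonging to other intervals. Let $P'$, with components $\Gb'$ and $\Qb'$ and target $\psi'$, be obtained by deleting the levels in $I_i$. For $T\subset I_i$, let $P_T$ be obtained by deleting only those in $I_i\setminus T$. Given $W$, the three possible values of $(A,Y)$ have probabilities $1-\Gb$, $\Gb\Qb$ and $\Gb(1-\Qb)$. For a uniform sign $x$,
\[
\E(1+g_jx)=1,\qquad \E\{(1+g_jx)(x-g_j)\}=0 .
\]
Hence averaging these three probabilities over $x_j$ is the same as deleting level $j$.

Each of the three probabilities is at least $1/16$ under $P'$, and changes by at most $|\Gb_T-\Gb'|+|\Qb_T-\Qb'|$ under $P_T$. Moreover,
\begin{align*}
\E(\Gb_T-\Gb')^2&\le\prod_{j\in T}(1+g_j^2)-1\le2\sum_{j\in T}g_j^2,\\
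\E(\Qb_T-\Qb')^2&=\sum_{j\in T}a_j^2+\Big(\sum_{j\in T}a_jg_j\Big)^2\le2\sum_{j\in T}a_j^2 .
\end{align*}
It follows that $\chi^2(P_T\,\|\,P')\le192\sum_{j\in T}(a_j^2+g_j^2)$.

For $k=(k_j)_{j\in I_i}$, let $L_k=dP_\theta/dP'$. Given two such vectors, put $T=\{j\in I_i:k_j=k_j'\}$. Under $P'$, the signs at levels in $I_i$ are mutually independent and independent of the rest of the observation. At levels in $I_i\setminus T$, the ratios $L_k$ and $L_{k'}$ use different signs. Averaging over those signs gives
\[
P'(L_kL_{k'})=1+\chi^2(P_T\,\|\,P').
\]
Let $\bar P$ be the average of $P_\theta^{\otimes n_i}$ over $k$. For independent uniform $k$ and $k'$, the events $k_j=k_j'$ are independent, with probabilities $1/M_j$. Therefore
\begin{equation}\label{chi}
1+\chi^2(\bar P\,\|\,P'^{\otimes n_i})
\le\prod_{j\in I_i}\Big\{1+\frac{e^{192n_i(a_j^2+g_j^2)}}{M_j}\Big\}
\le\prod_{j\in I_i}(1+e^{-j})\longrightarrow1 .
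\end{equation}
This bound is uniform in the parameters we fixed, and $P'$ does not depend on $\zeta_i$. So any rule based on $n_i$ observations and on the parameters of the other intervals recovers $\zeta_i$ with probability at most $1/2+o(1)$.

Now suppose that an estimator as in the statement exists. Enumerate as $h_1,h_2,\dots$ the rational-valued functions of $(A,Y)$ and finitely many signs. They are dense in every $L^2(P_\theta)$. Let
\[
p_{i,l}(\theta)=\pr_\theta\{|T_{n_i}-\psi_\theta-(P_{n_i}-P_\theta)h_l|\ge d_i\}.
\]
If $\|h_l-\phi_\theta\|_{P_\theta}\le c_0/10$, Chebyshev's inequality bounds the probability that $|(P_{n_i}-P_\theta)(h_l-\phi_\theta)|\ge d_i/2$ by $1/25$. Thus there is a least index $l(\theta)$ with $\limsup_ip_{i,l(\theta)}(\theta)<1/10$.

The functions $p_{i,l}$ are measurable, and hence so is $l(\theta)$. Outside a set of prior probability at most $1/10$, it agrees with a function $\tilde l(\theta)$ of finitely many coordinates of $\theta$. By the reverse Fatou lemma,
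\begin{equation}\label{fatou}
\limsup_i\int p_{i,\tilde l(\theta)}(\theta)\,d\theta\le1/5,
\end{equation}
where the integral is with respect to the prior.

The function $\tilde l$ takes finitely many values. For large $i$, it does not depend on the parameters of interval $i$, and $h=h_{\tilde l(\theta)}$ does not involve the signs at levels in $I_i$. The averaging property then gives $P_\theta h=P'h$. Since $\psi_\theta=\psi'-\zeta_id_i$,
\[
\psi'+(P_{n_i}-P')h-T_{n_i}=\zeta_id_i-\{T_{n_i}-\psi_\theta-(P_{n_i}-P_\theta)h\}.
\]
The left side depends only on the data and the parameters of the other intervals. By (\ref{fatou}), its sign equals $\zeta_i$ with probability at least $4/5-o(1)$. This contradicts (\ref{chi}).
\end{proof}

\subsection*{Proof of Theorem \ref{thm3}}

\begin{proof}
We use the following case of Theorem 7.1 of \citet{GKKW}. For outcomes in $[0,1]$ with regression function $\Qb$ and any design $\mu$, the least squares fit $f$ over a finite set $\mathcal F$ of $[0,1]$-valued functions, based on $N$ observations, satisfies
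\[
\E\|f-\Qb\|_\mu^2\le2\min_{h\in\mathcal F}\|h-\Qb\|_\mu^2+C(1+\log|\mathcal F|)/N,
\]
with a universal constant $C$. For (a) and (b), the learner is least squares over all functions $\Qb_\theta$ with the levels above $j_N$ deleted. Under every design its risk at every $\Qb_\theta$ is at most a constant times
\begin{equation}\label{ls}
\Big(\sum_{j>j_N}a_j\Big)^2+\frac1N\sum_{j\le j_N}\log(2M_j).
\end{equation}
This bound will give (R2). It will also give (R1), because $\pr_\theta(A=1)=1/2$ and the treated covariates have density $2\Gb_\theta\ge1/2$. Below, $c>0$ is small enough that the bounds on $\sum_ja_j$ and $\sum_jg_j$ hold.

(a) For $i\ge0$ and $u=2^i$, take $I_i=\{u,\dots,2u-1\}$ and $n_i=16^u$. For $j\in I_i$, take
\[
a_j=c\,2^{-j}j^{-\nu/2},\qquad g_j=c\,2^{j-2u}j^{-\nu/2}.
\]
The $g_j$ are summable because $\sum_{j\in I_i}g_j\le c\,2^{-i\nu/2}$. Since $j\ge u$, we have $n_i(a_j^2+g_j^2)\le2c^24^jj^{-\nu}$, and so $\log M_j=O(4^jj^{-\nu})$. With $16^{j_N}\asymp N$, expression (\ref{ls}) is $O(N^{-1/2}(\log N)^{-\nu})$. Finally,
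\[
d_i=c^24^{-u}\sum_{j=u}^{2u-1}j^{-\nu}\asymp n_i^{-1/2}(\log n_i)^{1-\nu},
\]
and Lemma \ref{lower} applies.

(b) For $\kappa\in(0,1/2)$, take
\begin{equation}\label{second}
I_j=\{j\},\qquad n_j=4^j,\qquad a_j=c\,4^{-\kappa j},\qquad g_j=c\,j^{-2}.
\end{equation}
Then $d_j\asymp n_j^{-\kappa}(\log n_j)^{-2}$, $n_j^{1/2}d_j\to\infty$, and $\log M_j=O(4^jg_j^2)$. With $4^{j_N}\asymp N^{1/(1+2\kappa)}$, expression (\ref{ls}) is $O(N^{-2\kappa/(1+2\kappa)})$. For $\kappa=\beta/(1-2\beta)$ this is $O(N^{-2\beta})$. Lemma \ref{lower} with $\phi_\theta=0$ gives the claim.

(c) Use (\ref{second}) with $\beta<\kappa<1/2$. Since $n_j^{1/2}d_j\to\infty$, Lemma \ref{lower} with $\phi_\theta=0$ excludes root-$n$ consistency at every $\theta$. It remains to construct the learner.

Given $A=1$, the signs are independent. The sign $W_{j,k_j}$ has mean $g_j$, the other signs at level $j$ have mean zero, and
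\[
\E\{(Y-1/2)W_{j,k_j}\mid A=1\}=\zeta_ja_j(1-g_j^2).
\]
Given $N$ treated observations, consider the levels with $4^j\le N/\log N$. Estimate $k_j$ by the index $\hat k_j$ with the largest sample mean of $W_{j,k}$. Estimate $\zeta_j$ by the sign of the sample mean of $(Y-1/2)W_{j,\hat k_j}$. Return the corresponding function in (\ref{family}), with the other levels deleted.

By Hoeffding's inequality, the probability of any mistake is at most
\[
\sum_{j:\,4^j\le N/\log N}\big(M_je^{-Ng_j^2/8}+e^{-Na_j^2}\big).
\]
For these levels and large $N$, we have $\log M_j\le Ng_j^2/16$, $Ng_j^2\ge c^2N/(\log N)^4$ and $Na_j^2\ge c^2N^{1-2\kappa}$. The sum therefore tends to zero. If no mistake occurs, the error in supremum norm is at most
\[
2\sum_{j:\,4^j>N/\log N}a_j=O\big((N/\log N)^{-\kappa}\big)=o(N^{-\beta}).
\]
Since $N/n\to1/2$ in probability, the learner has the stated property.
\end{proof}

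\end{document}
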